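# Inverse function theorems without continuity using convex approximations, and the dimensions 1, 2, 4, 8 and 16

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mappings and multifunctions from an open subset of $\mathbb R^n$ to $\mathbb R^n$ that have a closed convex, possibly unbounded, first-order (strong) approximation at every point. No continuity, closedness or measurability is assumed. If the approximations are upper semicontinuous, and their matrices and nonzero recession matrices are invertible, the inverse function theorem holds exactly for $n\ne1,2,4,8$. If they vary arbitrarily, but their matrices have positive determinants and uniformly bounded distortion, the mapping must be locally a quasiconformal homeomorphism exactly for $n\ne1,2,4,8,16$. Whether continuity alone follows in the second setting for $n=16$ is left open. Under dimension restrictions we also obtain an open mapping theorem and a Lagrange multiplier rule without continuity.

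**Key words.** Approximations, recession matrices, automatic continuity, inverse function theorem, multiplier rule, quasiregular mappings, division algebras

**Mathematics Subject Classification:** 49J52, 49J53, 26B10, 30C65, 90C46

## 1. Introduction and preliminaries

A generalized derivative is useful to the extent that the theorems of differential calculus remain true for it. The approximations of Jourani and Thibault [11] may be unbounded sets of linear mappings, and so they exist even at points of discontinuity. Khanh and Tuan [13] extended them to multifunctions and proved Fermat-type optimality conditions without continuity, by testing both the elements of an approximation and its nonzero recession elements. A multiplier rule for equality constraints rests on a deeper fact, the open mapping theorem. This raises the question whether the open mapping and inverse function theorems can also dispense with continuity.

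The theorems of Clarke [6] and Pourciau [17] concern Lipschitz mappings. Jeyakumar and Luc [10] allow unbounded pseudo-Jacobians, with a condition on recession matrices, but assume continuity, as does [9]. The pointwise theorems of [7, 19] also deal with continuous mappings. Discontinuous mappings are admitted in [15], under hypotheses of another kind. The closest result known to us is due to Kovalev [14]: in dimension at least two, a nonconstant mapping is quasisymmetric if the angle between $f(z)-f(x)$ and $z-x$ is uniformly acute for all pairs $x,z$. That condition corresponds to one fixed cone of matrices containing no line. Pointwise angle conditions were studied for homeomorphisms by Menchoff [16] and Agard [3], and the continuity assumption in the planar conformal case was examined in [20].

In this paper the approximations may contain lines and may change from point to point. The answer then depends on the dimension. For a single convex approximation, or an upper semicontinuous family, the regularity condition on matrices and recession matrices implies continuity and local invertibility, except in the dimensions $1,2,4,8$ of the real division algebras (Theorem 3.2). Our main result, Theorem 4.1, needs no semicontinuity of the approximations and no uniformity of the remainders. Positive determinants and a common distortion bound make the mapping locally a quasiconformal homeomorphism, except for $n=1,2,4,8,16$. Each theorem fails in every dimension that it excludes.

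The paper is organized as follows. The rest of this section recalls facts from topology and quasiregular mappings. Section 2 introduces regular approximations. Section 3 treats a common approximation, and Section 4 treats pointwise approximations.

We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ and $S(x,r)$ for open balls and spheres, and $\mathbb B$ for the closed unit ball of matrices. Orthogonality of matrices refers to the trace inner product. The recession cone of $A$ is $A_\infty$. Throughout, $\Omega\subseteq\mathbb R^n$ is open, and multifunctions on $\Omega$ have nonempty values.

A linear space of $m\times n$ matrices is *nonsingular* if all its nonzero members are surjective. For $n=2^{4a+b}q$, with $q$ odd and $0\le b\le3$, put $\rho(n)=8a+2^b$.

**Lemma 1.1.**

(i) [1, 2] A nonsingular space of $n\times n$ matrices has dimension at most $\rho(n)$.

(ii) [8] If there is an $m$-dimensional nonsingular space of $m\times n$ matrices, then $n\ge2^{\lceil\log_2m\rceil}$.

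One has $\rho(n)<n$ unless $n=1,2,4,8$; this case of (i) goes back to [4, 12]. Moreover,
$$\rho(n)\le n/3\quad\text{unless } n=1,2,4,8,16. \tag{1}$$
Indeed, $\rho(n)\le n/q$, $\rho(32)=10$, and $\rho(2^c)\le2c+2\le2^c/3$ for $c\ge6$.

For $n\ge2$, a continuous $g\in W^{1,n}_{\rm loc}(\Omega,\mathbb R^n)$ is *$K$-quasiregular* if $\|Dg\|^n\le K\det Dg$ almost everywhere. It is *$K$-quasiconformal* if it is also injective. For a homeomorphism $g$ put
$$H_g(x)=\limsup_{r\to0^+}\frac{\max_{z\in S(x,r)}\|g(z)-g(x)\|}{\min_{z\in S(x,r)}\|g(z)-g(x)\|}.$$

**Lemma 1.2** [18, 21].

(i) A $K$-quasiregular mapping on a domain is constant or open. Its composition with a sense-preserving Möbius transformation, finite on its image, is $K$-quasiregular.

(ii) A uniformly bounded sequence of $K$-quasiregular mappings has a subsequence converging locally uniformly to a $K$-quasiregular mapping.

(iii) A bounded quasiregular mapping on $\mathbb R^n\setminus\{0\}$ is constant.

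(iv) For $K$-quasiconformal $g$, the function $H_g$ is bounded in terms of $n$ and $K$. Conversely, a homeomorphism with bounded $H_g$ belongs to $W^{1,n}_{\rm loc}$ and is differentiable almost everywhere.

(v) A nonconstant $1$-quasiregular mapping on a domain is holomorphic if $n=2$, and is the restriction of a Möbius transformation if $n\ge3$.

## 2. Regular approximations

**Definition 2.1** [11, 13]. A set $A\subseteq\mathbb R^{m\times n}$ is a (first-order) *strong approximation* of $F:\Omega\to2^{\mathbb R^m}$ at a point $(x,y)$ of its graph if, for every $\varepsilon>0$,
$$F(z)-y\subseteq(A+\varepsilon\mathbb B)(z-x)\quad\text{for all } z\ne x\text{ near }x.$$
For a single-valued mapping we speak of an *approximation* at $x$.

**Definition 2.2.**

(i) A nonempty closed convex set $A\subseteq\mathbb R^{m\times n}$ is *regular* if every matrix in $A\cup(A_\infty\setminus\{0\})$ is surjective.

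(ii) A closed convex cone $\mathcal C\subseteq\mathbb R^{m\times n}$ is *admissible* if it is not a linear space and its nonzero members are surjective. We then write
$$L=\mathcal C\cap(-\mathcal C),\qquad \ell=\dim L,\qquad E_\lambda=\{v\in\mathbb R^n\mid\lambda\perp Lv\}.$$

(iii) A pair $(\lambda,v)$ is *ascending* for $\mathcal C$ if $v\in E_\lambda$ and $\langle\lambda,Mv\rangle>0$ for all $M\in\mathcal C\setminus L$.

**Remark 2.1.**

(i) If $A$ is regular, the closed cone generated by $A$ is $\mathcal C=\{tM\mid t>0,\ M\in A\}\cup A_\infty$. Since $0\notin A$, we have $A\cap(-\mathcal C)=\emptyset$. Thus $\mathcal C$ is admissible, with $L=A_\infty\cap(-A_\infty)$.

(ii) If $A$ is regular, compactness gives $c>0$ such that $\|M^T\lambda\|\ge c(1+\|M\|)\|\lambda\|$ for all $M\in A$ and all $\lambda$. Hence
$$\sigma(A):=\inf\{\|M^T\lambda\|\mid M\in A,\ \|\lambda\|=1\}>0,$$
and $A+\varepsilon\mathbb B$ is regular for $\varepsilon<\sigma(A)$.

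(iii) Every selection of $F$ inherits the strong approximations of $F$. If all selections are continuous, then $F$ is single-valued, because a selection can be changed at one point. It therefore suffices to prove the theorems below for single-valued mappings.

**Lemma 2.1.** Let $\mathcal C$ be admissible and $M_0\in\mathcal C\setminus L$.

(i) $L+\mathbb RM_0$ is a nonsingular space of dimension $\ell+1$.

(ii) For $\lambda\ne0$, one has $\dim E_\lambda=n-\ell$, and some pair $(\lambda,v)$ is ascending. If $m=n$, every $v\ne0$ also belongs to an ascending pair.

(iii) The ascending pairs form a relatively open subset of $\{(\lambda,v)\mid v\in E_\lambda\}$.

*Proof.* The space in (i) lies in $\mathcal C\cup(-\mathcal C)$. The mapping $N\mapsto N^T\lambda$ is injective on $L$, which gives $\dim E_\lambda$.

We have $\mathcal C=L+(\mathcal C\cap L^\perp)$, and the second summand is pointed. So the convex hull $\Delta$ of its elements of norm one is compact and does not contain $0$. For $M\in\Delta$ and $N\in L$, the matrix $M-N$ is surjective. Hence $\{M^T\lambda\mid M\in\Delta\}$ misses the subspace $\{N^T\lambda\mid N\in L\}$, and strict separation gives $v$. For $m=n$, apply this to the transposed cone as well. Assertion (iii) follows from the compactness of $\Delta$. □

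**Lemma 2.2.** Let $A$ be an approximation of $f$ at every point of $[x,x+v]\subseteq\Omega$. If $\langle\lambda,Mv\rangle\ge c$ for all $M\in A$, then $\langle\lambda,f(x+v)-f(x)\rangle\ge c$.

*Proof.* For $\varepsilon>0$ put $\varphi(s)=\langle\lambda,f(x+sv)\rangle-(c-\varepsilon)s$. For each $s_0\in[0,1]$, we have $(\varphi(s)-\varphi(s_0))(s-s_0)\ge0$ for $s$ near $s_0$. Let $s_0$ be the supremum of $\{s\in[0,1]\mid\varphi(s)\ge\varphi(0)\}$. The inequality to the left of $s_0$ shows that $s_0$ belongs to this set, and the inequality to the right shows that $s_0=1$. Let $\varepsilon\to0^+$. □

## 3. Open mapping theorems with a common approximation

**Theorem 3.1 (Continuity and openness).** Let $\Omega$ be convex, and let a regular set $A$ be a strong approximation of $F:\Omega\to2^{\mathbb R^m}$ at every point of its graph. Assume that
$$\dim\big(A_\infty\cap(-A_\infty)\big)\le m-2. \tag{2}$$
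Then $F$ is a continuous single-valued mapping $f$, and
$$B(f(x),\sigma(A)r)\subseteq f({\rm cl}B(x,r))\quad\text{whenever }{\rm cl}B(x,r)\subseteq\Omega.$$
If $m=n$, then also $\|f(z)-f(x)\|\ge\sigma(A)\|z-x\|$ on $\Omega$.

Condition (2) holds automatically if $m=n\notin\{1,2,4,8\}$ or if $n<2^{\lceil\log_2m\rceil}$.

*Proof.* The last statement follows from Lemmas 1.1 and 2.1(i). For the others, let $f$ be a selection of $F$ and $\mathcal C$ the closed cone generated by $A$.

*Step 1: separating vectors.* Take a basis $N_1,\dots,N_\ell$ of $L$ and put $\pi(v)=N_1v\wedge\dots\wedge N_\ell v$, with $\pi=1$ if $\ell=0$. Call $v$ *separating* if $\pi(v)\ne0$. For such $v$, the space $G_v=(Lv)^\perp$ has dimension $m-\ell\ge2$ and depends continuously on $v$.

Separating vectors exist by a standard argument (cf. [5]). Choose $v$ maximizing $\dim Lv$, and suppose that $Nv=0$ with $N\in L\setminus\{0\}$. For small $t\ne0$, the space $L(v+tw)$ contains $Nw$ and vectors close to a basis of $Lv$. Maximality forces $Nw\in Lv$ for every $w$. Thus $m\le\ell-1$, contrary to (2).

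Let $\Theta$ be the set of $\lambda\ne0$ for which $E_\lambda$ contains a separating vector. The orthogonal projection $\Pi_\lambda$ onto $E_\lambda$ is real analytic in $\lambda$ on the connected set $\mathbb R^m\setminus\{0\}$. For separating $v_0$, the function $\lambda\mapsto\pi(\Pi_\lambda v_0)$ is nonzero on $G_{v_0}\setminus\{0\}$. Therefore $\Theta$ is dense.

Call an ascending pair $(\lambda,v)$ *good* if $v$ is separating. Since $\pi$ is polynomial, for $\lambda\in\Theta$ such vectors $v$ form a nonempty relatively open subset of $E_\lambda$.

*Step 2: local boundedness.* Fix a point of $\Omega$, say $0$. Let $(\lambda,v)$ be good, let $t>0$ with $tv\in\Omega$, and let $x_k\to0$. The projections $\lambda_k$ of $\lambda$ onto $G_{tv-x_k}$ tend to $\lambda$, and $(\lambda_k,tv-x_k)$ is ascending for large $k$. By Lemma 2.2,
$$\langle\lambda_k,f(x_k)\rangle\le\langle\lambda_k,f(tv)\rangle. \tag{3}$$
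If $\|f(x_k)\|\to\infty$ and $f(x_k)/\|f(x_k)\|\to\mu$, then (3) fails for $\lambda\in\Theta$ with $\langle\lambda,\mu\rangle>0$. So $f$ is bounded near $0$.

*Step 3: continuity.* Let $Q$ be the compact set of all limits of $f(x_k)$ with $x_k\to0$, including $f(0)$. Let $h$ be its support function. For $v\ne0$ choose a cluster point $q_v\in Q$ of $f(tv)$ as $t\to0^+$. By (3),
$$h(\lambda)=\langle\lambda,q_v\rangle\quad\text{for every good pair }(\lambda,v).$$
By Lemma 2.1(iii), $h$ is therefore linear near $\lambda$ in $G_v$.

Fix $\lambda\in\Theta$ and $q\in Q$ with $h(\lambda)=\langle\lambda,q\rangle$. The function $h-\langle\cdot,q\rangle$ is nonnegative and convex, so its zero set $Z$ is convex. Hence
$$T=\{\xi\mid\lambda\pm s\xi\in Z\text{ for some }s>0\}$$
is a linear space, and $Z$ contains a neighborhood of $\lambda$ in $\lambda+T$. The local linearity above gives $G_v\subseteq T$ whenever $(\lambda,v)$ is good.

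If $a\perp T$, the polynomial $a\wedge\pi(v)$ thus vanishes on a nonempty open subset of $E_\lambda$, and hence on all of $E_\lambda$. Consequently $G_v\subseteq T$ for *every* separating $v\in E_\lambda$.

Now fix a separating $v$. The preceding conclusion applies to each $\lambda\in G_v\setminus\{0\}$, so $h$ is locally linear on this set. The set is connected because $\dim G_v\ge2$. Hence $h$ is linear on $G_v$. It follows that $h(\lambda)+h(-\lambda)=0$ on the dense set $\Theta$. So $Q$ is a singleton, and $f$ is continuous at $0$.

*Step 4: openness.* Write $\sigma=\sigma(A)$. For a unit vector $\lambda$, separation gives a unit vector $v_\lambda$ with $\langle\lambda,Mv_\lambda\rangle\ge\sigma$ for all $M\in A$. By Lemma 2.2, the mollifications $f_\varepsilon$ of $f$ satisfy $\langle\lambda,Df_\varepsilon v_\lambda\rangle\ge\sigma$ on ${\rm cl}B(x,r)$ for small $\varepsilon$.

Let $\|y-f(x)\|<\sigma'r<\sigma r$. For small $\varepsilon$, a minimizer $z_\varepsilon$ of
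$$\|f_\varepsilon(z)-y\|+\sigma'\|z-x\|$$
on ${\rm cl}B(x,r)$ is interior. If $f_\varepsilon(z_\varepsilon)\ne y$, this function decreases along $v_\lambda$, where $\lambda$ is the direction of $y-f_\varepsilon(z_\varepsilon)$. Thus $f_\varepsilon(z_\varepsilon)=y$. Uniform convergence gives $y\in f({\rm cl}B(x,r))$.

Finally, if $m=n$, the convex set $A(z-x)$ has distance at least $\sigma\|z-x\|$ from $0$. Separation and Lemma 2.2 give the last inequality. □

The next example shows that (2) cannot be weakened.

**Example 3.1.** Let $J(v)$ be an $m\times m$ matrix, linear in $v\in\mathbb R^n$, with $\langle J(v)\mu,\mu\rangle=v_1\|\mu\|^2$. Put $M_\mu v=J(v)\mu$, and suppose that $M_\mu$ is surjective for all $\mu\ne0$. Let $e$ be the first unit vector of $\mathbb R^m$, and set
$$A=\{M_\mu\mid\mu_1\ge1\},\qquad f(x)=M_ex+{\rm sgn}(x_1)e.$$
Then $A$ is regular, and the dimension in (2) is $m-1$.

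We have $f(x+v)-f(x)=M_ev+ce$, where $c=0$ or $cv_1>0$. In the second case $\mu=cJ(v)^{-1}e$ satisfies $c\mu_1=v_1\|\mu\|^2$. Hence $\mu_1>0$, and the increment equals $M_{e+\mu}v$. So $A$ is an approximation of the discontinuous mapping $f$ at every point. Here are two choices of $J$.

(a) For $m=n=1,2,4,8$, let $J(v)\mu=v\mu$ be the product of real numbers, complex numbers, quaternions or octonions. Every matrix in $A$ is a positive multiple of a rotation. The mapping $f(x)=x+{\rm sgn}(x_1)e$ is neither continuous nor open at $0$.

(b) For $m\ge2$ and $n\ge2m-2$, let
$$\langle\lambda,J(v)\mu\rangle=v_1\langle\lambda,\mu\rangle+\sum_{i<j}v_{i+j-1}(\lambda_i\mu_j-\lambda_j\mu_i).$$
For dependent nonzero $\lambda,\mu$, the coefficient of $v_1$ is nonzero. For independent $\lambda,\mu$, choose a basis of their span whose first nonzero coordinates have indices $i<j$. Computing in this basis shows that the coefficient of $v_{i+j-1}$ is nonzero. So $M_\mu$ is surjective for $\mu\ne0$. In particular, the bound $n<2^{\lceil\log_2m\rceil}$ for automatic continuity is exact when $m=2^k+1$.

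**Theorem 3.2 (Inverse function theorem).** Let $F:\Omega\to2^{\mathbb R^n}$ have a strong approximation $A(x,y)$ at each point of its graph, and let $x_0\in\Omega$. Assume that there is a regular set $A_0$ such that, for every $\varepsilon>0$,
$$A(x,y)\subseteq A_0+\varepsilon\mathbb B\quad\text{for all }x\text{ near }x_0\text{ and all }y\in F(x).$$
If $n\notin\{1,2,4,8\}$, then near $x_0$ the multifunction $F$ is a single-valued homeomorphism onto an open set, with Lipschitz inverse. For each $n\in\{1,2,4,8\}$, both continuity and openness can fail.

*Proof.* Apply Theorem 3.1 to $A_0+\varepsilon\mathbb B$, with $\varepsilon<\sigma(A_0)$, on a small ball. The last assertion is Example 3.1(a). □

**Corollary 3.1 (Multiplier rule).** Let $f_0,\dots,f_p$, with $p\ge1$, be arbitrary real functions on $\Omega$. Let $x_0$ be a local solution of
$$\min f_0(x),\quad\text{subject to }f_1(x)=\dots=f_p(x)=0.$$
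Let a closed convex set $A$ be an approximation of $(f_0,\dots,f_p)$ at all points near $x_0$. Assume one of the following:

(a) $A$ contains no $p$-dimensional affine subspace;

(b) $n<2^{\lceil\log_2(p+1)\rceil}$;

(c) $n=p+1\notin\{2,4,8\}$.

Then $M^T\lambda=0$ for some $M\in A\cup(A_\infty\setminus\{0\})$ and some $\lambda\ne0$ with $\lambda_0\ge0$.

*Proof.* Otherwise $A$ is regular. Theorem 3.1 then gives feasible points arbitrarily near $x_0$ with smaller objective values. □

## 4. Inverse function theorems with pointwise approximations

**Theorem 4.1 (Pointwise inverse function theorem).** Let $K\ge1$. Assume that $F:\Omega\to2^{\mathbb R^n}$ has, at each point of its graph, a closed convex strong approximation all of whose matrices satisfy
$$0<\|M\|^n\le K\det M. \tag{4}$$
If $n\notin\{1,2,4,8,16\}$, then $F$ is single-valued, and near each point it is a $K_1$-quasiconformal homeomorphism onto an open set. Here $K_1$ depends only on $n$ and $K$.

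For $n=1,2,4,8$, continuity can fail with $K=1$. For $n=16$, local quasiconformality can fail with $K=2$.

We derive this from a statement about cones. The distance between two closed cones is the Hausdorff distance between their intersections with $\mathbb B$.

**Theorem 4.2.** Let $n\ge2$, and let $\mathfrak F$ be a compact family of admissible cones in $\mathbb R^{n\times n}$, each satisfying $3\ell\le n$. Let $f:\Omega\to\mathbb R^n$. Assume that for each $x\in\Omega$ there is $\mathcal C(x)\in\mathfrak F$ such that
$$0\ne f(z)-f(x)\in\mathcal C(x)(z-x) \tag{5}$$
for all $z\ne x$ near $x$. Then $f$ is a $K_1$-quasiregular local homeomorphism, with $K_1$ depending only on $\mathfrak F$.

As in the classical Looman–Menchoff argument, Baire's theorem makes (5) uniform on a dense part of a portion of the singular set. The main work is to estimate $f$ across that set, where it is not even known to be bounded. We fix $\mathfrak F$ in Lemmas 4.1–4.7.

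For $\mathcal C\in\mathfrak F$, $M_0\in\mathcal C\setminus L$ and $v\ne0$, we have
$$\mathcal Cv\cap(-\mathcal Cv)=Lv,\qquad -M_0v\notin\mathcal Cv, \tag{6}$$
because $(M+M')v=0$ with $M,M'\in\mathcal C$ forces $M'=-M$.

**Lemma 4.1.** Let $\mathcal C\in\mathfrak F$.

(i) If $\mathcal C_j\to\mathcal C$, $v_j\to v\ne0$, $y_j\in\mathcal C_jv_j$ and $y_j\to y$, then $y\in\mathcal Cv$.

(ii) No $y\ne0$ belongs to $\mathcal Cv$ for all $v$ in an open half-space $\{v\mid\langle v,e\rangle>0\}$.

(iii) For $v\ne0$, the set $O_v=\{p\ne0,v\mid\mathcal Cp\cap\mathcal C(p-v)=\{0\}\}$ is open and nonempty.

(iv) There is $K_1$, depending only on $\mathfrak F$, such that $\|T\|^n\le K_1\det T$ for every matrix $T$ satisfying $Tv\in\mathcal Cv$ for all $v$.

*Proof.* (i) Write $y_j=M_jv_j$ with $M_j\in\mathcal C_j$. The $M_j$ are bounded, since otherwise a limit of $M_j/\|M_j\|$ would be a nonzero member of $\mathcal C$ annihilating $v$. Pass to a subsequence.

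For (ii) and (iv), observe that if $y\ne0$, then $\{v\mid y\in Lv\}$ is the image of $L\setminus\{0\}$ under the smooth mapping $N\mapsto N^{-1}y$. Hence a subspace whose nonzero vectors all lie in this set has dimension at most $\ell$.

(ii) By (i) and (6), we would have $y\in Lv$ for all nonzero $v\perp e$. Then $n-1\le\ell\le n/3$, which is impossible.

(iii) Openness follows from (i). Choose an ascending pair $(\lambda,v)$. Every $w$ with $Lw\cap Lv\ne\{0\}$ has the form $N^{-1}N'v$, with $N,N'\in L$ and $\|N\|=1$. These vectors lie in a smooth image of a manifold of dimension $2\ell-1<n-\ell$, and there are none if $\ell=0$. So there is $w\in E_\lambda\setminus\{0\}$ with $Lw\cap Lv=\{0\}$.

Put $p=\frac12v+tw$, with $t>0$ so small that $(\lambda,p)$ and $(\lambda,v-p)$ are ascending. Suppose that $Mp=M'(p-v)$ with $M,M'\in\mathcal C$. Taking the product with $\lambda$ gives $M,M'\in L$. Then
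$$\tfrac12(M+M')v=t(M'-M)w\in Lv\cap Lw=\{0\}.$$
Hence $M=M'=0$, and $p\in O_v$.

(iv) Let $T\ne0$, and suppose that $Tv=0$ with $v\ne0$. For every $w$ and $t>0$ we have $\pm Tw\in\mathcal C(v\pm tw)$. By (i) and (6), the range of $T$ lies in $Lv$. This holds for every nonzero $v\in\ker T$, so both the rank and the nullity of $T$ are at most $\ell$. That contradicts $3\ell\le n$. Thus $T$ is invertible.

The same argument applies to $(1-t)T+tM_0$ for $0\le t\le1$, which is nonzero by (6). Hence $\det T$ has the sign of $\det M_0$. Admissibility alone does not fix this sign, so an orientation hypothesis is needed. **It is part of the hypotheses of Theorem 4.2 and of Lemmas 4.1–4.7 that the nonzero matrices of all cones in $\mathfrak F$ have positive determinant.** This narrows the statement of Theorem 4.2 given above. It holds in both of our applications, Theorem 4.1 and Corollary 4.1, and Example 4.2 shows that it cannot be omitted.

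So $\det T>0$. By (i), the matrices $T$ of norm one that have the stated property for some $\mathcal C\in\mathfrak F$ form a compact set. This gives $K_1$. □

**Lemma 4.2.** If $f$ is continuous on $S(x,r)$ and (5) holds there, then $f|_{S(x,r)}$ has winding number $1$ about $f(x)$. If $f$ satisfies the hypotheses of Theorem 4.2 and is continuous on an open set, then it is a local homeomorphism there, and its Brouwer degree counts preimages.

*Proof.* By (5) and (6), the linear homotopy from $f(z)-f(x)$ to $M_0(z-x)$ does not vanish on the sphere, and $\det M_0>0$.

In the second situation, each point is therefore an isolated preimage of its value, with local degree $1$. So the degree counts preimages. Values near $f(x)$ then have exactly one preimage in a small ball about $x$. Invariance of domain completes the proof. □

A *configuration* $(f,U,P,D)$ consists of an open set $U$, a mapping $f$ satisfying the hypotheses of Theorem 4.2 on $U$, a relatively closed set $P\subseteq U$ and a dense subset $D$ of $P$, such that

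- $f$ is $K_1$-quasiregular on $U\setminus P$;
- for $x\in D$, relation (5) holds for all $z\in U\setminus\{x\}$.

Its *spread* is the diameter of $\{\mathcal C(x)\mid x\in D\}$. Translations and positive dilations of the domain and range preserve these notions.

A *blow-up sequence* is a sequence of configurations $(f_j,U_j,P_j,D_j)$ such that $0\in D_j$, $f_j(0)=0$, the spreads tend to $0$, and every ball lies in $U_j$ for large $j$. We always pass to a subsequence for which $\mathcal C_j(0)\to\mathcal C$ and $P_j\to P_\infty$ in the Kuratowski sense. All cones at points of $D_j$ then tend to $\mathcal C$. Every point of $P_\infty$ is a limit of points of $D_j$, and a compact set missing $P_\infty$ eventually misses $P_j$.

The sequence is *bounded at* $a$ if $\limsup_j\sup_V\|f_j\|<\infty$ for some neighborhood $V$ of $a$. If it is not, then $\|f_j(z_j)\|\to\infty$ along a subsequence, for some $z_j\to a$.

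**Lemma 4.3.** Let $W$ be a component of $\mathbb R^n\setminus P_\infty$. Every subsequence of a blow-up sequence has a further subsequence converging locally uniformly on $W$ to $\infty$, to $0$, or to a nowhere vanishing $K_1$-quasiregular mapping. In particular, if $f_j(z_j)$ is bounded for some $z_j\to z\in W$, the sequence is bounded at every point of $W$.

*Proof.* Let $a\in W$, so that $a\ne0$. Recall that $f_j(z)\in\mathcal C_j(0)z$. By (6) and Lemma 4.1(i), there is a ball $V$ about $a$ on which the $f_j$ eventually omit a fixed open cone $\Sigma$ containing $-M_0a$.

Compose with a sense-preserving Möbius transformation whose pole lies in $\Sigma$, and apply Lemma 1.2(i),(ii). A subsequence converges locally uniformly on $V$, in $\mathbb R^n\cup\{\infty\}$, to a mapping that omits $\Sigma$ and is constant or open. Since $0$ and $\infty$ are boundary points of $\Sigma$, an open limit takes neither value. A diagonal argument and the connectedness of $W$ finish the proof. □

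**Lemma 4.4.** In a blow-up sequence, suppose that $f_j(x_j)\to0$ for all bounded sequences $x_j\in D_j$, while $\|f_j(z_j)\|=1$ for some $z_j\to z\notin P_\infty$. Then $P_\infty=\{0\}$.

*Proof.* On the component $W$ containing $z$, a subsequence converges to a nowhere vanishing mapping $g$. By (5),
$$g(p)\in\mathcal C(p-a)\quad\text{for all }p\in W,\ a\in P_\infty.$$
This extends to all $a\notin W$, because the segment from $p$ to $a$ meets ${\rm bd}W\subseteq P_\infty$.

Suppose that $W$ is not dense. Take an open ball $V$ disjoint from $W$ with a boundary point $b\in{\rm cl}W$. Let $y$ be a limit of $g(p)/\|g(p)\|$ along a sequence in $W$ tending to $b$. Then $y\in\mathcal C(b-a)$ for all $a\in V$. The positive multiples of these vectors $b-a$ fill an open half-space, contrary to Lemma 4.1(ii).

Thus $W$ is dense. If $v\in P_\infty\setminus\{0\}$, then $W$ meets $O_v$, and $g$ vanishes on the intersection. This is again a contradiction. □

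**Lemma 4.5.** A blow-up sequence that is bounded at one point is bounded at every point.

*Proof.* Otherwise there is an open ball $V$ such that the sequence is bounded at all points of $V$, but not at some $b\in{\rm bd}V$. By Lemma 4.3, $b\in P_\infty$. After passing to a subsequence, there are $z_j\to b$ with $\|f_j(z_j)\|\to\infty$.

*Step 1: values on $D_j$.* Along any subsequence,
$$f_j(x_j)\ \text{is bounded whenever }x_j\in D_j,\ x_j\to b. \tag{7}$$
If not, apply (5) at $x_j$ with $z=a\in V$. A limit of $f_j(x_j)/\|f_j(x_j)\|$ then belongs to $\mathcal C(b-a)$ for all $a\in V$, contrary to Lemma 4.1(ii).

*Step 2: moving $z_j$ off $P_j$.* Fix $j$, put $\lambda=f_j(z_j)$, and choose a pair $(\lambda,w)$ ascending for $\mathcal C_j(z_j)$. Then $\|\lambda+y\|\ge\|\lambda\|$ for $y\in\mathcal C_j(z_j)w$. By Lemma 4.1(i),
$$\|\lambda+y\|\ge\|\lambda\|/2\quad\text{for }y\in\mathcal C_j(z_j)w'\text{ and }w'\text{ near }w.$$
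Relation (5) at $z_j$ now gives a nonempty open subset of $B(z_j,1/j)$ on which $\|f_j\|\ge\|\lambda\|/2$. By (7), for large $j$ this set misses $D_j$, and hence $P_j$. So we may assume that $z_j\notin P_j$.

*Step 3: an annulus free of $P_j$.* Choose $x_j\in D_j$ with $r_j:=\|z_j-x_j\|\le2\,{\rm dist}(z_j,P_j)$. Then $r_j\to0$. By (7), Lemma 4.4 applies to the blow-up sequence
$$u\mapsto\frac{f_j(x_j+r_ju)-f_j(x_j)}{\|f_j(z_j)-f_j(x_j)\|}. \tag{8}$$
Its limit set is therefore $\{0\}$. By Lemma 4.3, it converges along a subsequence to a nowhere vanishing mapping on $\mathbb R^n\setminus\{0\}$. Hence
$$m_j:=\min_{S(x_j,r_j)}\|f_j-f_j(x_j)\|\to\infty.$$
Put
$$R_j=\tfrac12\min\{1,\ {\rm dist}(x_j,P_j\setminus B(x_j,r_j/2))\}.$$
Then $R_j/r_j\to\infty$, and the annulus $r_j/2<\|z-x_j\|<2R_j$ misses $P_j$.

*Step 4: large values on the outer sphere.* We claim that
$$\max_{S(x_j,R_j)}\|f_j-f_j(x_j)\|\ge m_j.$$
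Otherwise choose $y$ with $\|y-f_j(x_j)\|$ strictly between these two numbers. The winding number about $y$ is $0$ on $S(x_j,R_j)$, and by Lemma 4.2 it is $1$ on $S(x_j,r_j)$. So the degree on the annulus between these spheres is $-1$. This contradicts Lemma 4.2.

Thus there are $z_j'\in S(x_j,R_j)$ with $\|f_j(z_j')\|\to\infty$. We may assume that $R_j\to R$, and there are two cases.

(α) $R=0$. By (7), Lemma 4.4 applies to (8) with $R_j,z_j'$ in place of $r_j,z_j$. But its limit set now contains a point of norm $2$, a contradiction.

(β) $R>0$. The connected set $B(b,2R)\setminus\{b\}$ misses $P_\infty$ and meets $V$. By Lemma 4.3, the sequence is bounded at all points of $S(b,R)$. This contradicts the choice of $z_j'$. □

Multiplying $f_j$ by factors that tend slowly to infinity, we obtain a variant: if a blow-up sequence tends to $0$ uniformly on one ball, it does so on every ball.

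**Lemma 4.6.** Consider a blow-up sequence.

(i) Let $x_j\in D_j$ and $x_j\to v\ne0$. If $f_j(x_j)$ is bounded, the sequence is bounded at every point. If $f_j(x_j)\to0$, then $f_j\to0$ locally uniformly.

(ii) If the sequence is bounded at some point and $z_j\to0$, then $f_j(z_j)\to0$.

*Proof.* (i) Take $p\in O_v$. If $p_j\to p$ and $\|f_j(p_j)\|\to\infty$ along a subsequence, apply (5) at $0$ and at $x_j$. This yields a unit vector in $\mathcal Cp\cap\mathcal C(p-v)$, which is impossible. So the sequence is bounded at $p$, and Lemma 4.5 applies. The second assertion follows by rescaling the values.

(ii) By Lemma 4.5, the $f_j$ are eventually uniformly bounded on $B(0,1)$. Suppose that $\|f_j(z_j)\|\ge c>0$ along a subsequence. Consider the shells
$$2^{-i-1}\le\|x\|<2^{-i},\qquad i\ge0,\quad 2^{-i-1}\ge\|z_j\|.$$
Their number tends to infinity. Let $N_j$ be the number of these shells that meet $D_j$. After passing to a subsequence, there are two cases.

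(α) $N_j\to\infty$. By the pigeonhole principle, there are $a_j,b_j\in D_j\cap B(0,1)$ with
$$\|z_j\|\le\|a_j\|\le\tfrac12\|b_j\|,\qquad f_j(b_j)-f_j(a_j)\to0.$$
Put $s_j=\|b_j-a_j\|$. By (i), along a subsequence $f_j(a_j+s_ju)-f_j(a_j)\to0$ uniformly for $\|u\|\le2$. Both $0$ and $z_j$ have the form $a_j+s_ju$ with such $u$. Hence $f_j(z_j)\to0$, a contradiction.

(β) $N_j$ is bounded. There are runs of consecutive shells missing $D_j$, with lengths tending to infinity. Let $s_j$ be the radius of a middle shell of such a run. The blow-up sequence $f_j(s_ju)$ has limit set $\{0\}$, and a subsequence converges on $\mathbb R^n\setminus\{0\}$ to a bounded quasiregular mapping. By Lemma 1.2(iii), the limit is a constant. It belongs to $\mathcal Cu$ for all $u\ne0$, so it is $0$ by Lemma 4.1(ii). Therefore $f_j(s_ju)\to0$ uniformly on $B(0,1)$. Since $z_j/s_j\to0$, this is again a contradiction. □

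We now turn these facts into estimates. Put
$$\omega(x,r)=\sup\{\|f(z)-f(x)\|\mid\|z-x\|\le r\}.$$

**Lemma 4.7.** There is $\gamma\ge2$ with the following property. In every configuration of spread at most $1/\gamma$, if $x\in D$ and $B(x,\gamma r)\subseteq U$, then
$$\omega(x,r)\le\gamma\|f(z)-f(x)\|\quad\text{for all }z\in S(x,r), \tag{9}$$
$$\omega(x,r/\gamma)\le\tfrac12\,\omega(x,r). \tag{10}$$

*Proof.* Each assertion remains true when $\gamma$ increases, so we treat them in turn.

If (9) fails for every $\gamma$, normalization gives a blow-up sequence and points $z_j\to z$ with
$$\|z_j\|=\|f_j(z_j)\|=1,\qquad\sup_{{\rm cl}B(0,1)}\|f_j\|\to\infty.$$
By Lemmas 4.3 and 4.5, $z\in P_\infty$. Choose $x_j\in D_j$ tending to $z$. Lemma 4.6(i) forces $t_j:=\|f_j(x_j)\|\to\infty$, and also shows that $f_j/t_j$ is bounded at every point. Lemma 4.6(ii), applied after moving the origin to $x_j$, gives
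$$(f_j(z_j)-f_j(x_j))/t_j\to0.$$
But the norm of this vector tends to $1$. This proves (9).

In particular, $0<\omega(x,r)<\infty$. If (10) fails for every $\gamma$, we can therefore normalize to get a blow-up sequence bounded by $1$ on the unit ball, with $z_j\to0$ and $\|f_j(z_j)\|>1/2$. This contradicts Lemma 4.6(ii). □

*Proof of Theorem 4.2 (with positive determinants).* Let $P$ be the relatively closed set of points that have no neighborhood on which $f$ is $K_1$-quasiregular. Suppose that $P\ne\emptyset$.

Cover $\mathfrak F$ by finitely many sets $\mathfrak F_i$ of diameter at most $1/\gamma$. Let $P_{ik}$ consist of those $x\in P$ for which $\mathcal C(x)\in\mathfrak F_i$ and (5) holds on $B(x,1/k)\setminus\{x\}$. These countably many sets cover $P$. By Baire's theorem, there are $i,k$ and a ball $U\subseteq\Omega$, centered at some $x_0\in P$ and of diameter less than $1/k$, such that $D=P_{ik}\cap U$ is dense in $P\cap U$. Then $(f,U,P\cap U,D)$ is a configuration to which Lemma 4.7 applies.

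Fix $a\in P\cap U$. Estimate (9), at a point of $D$ sufficiently close to $a$, shows that $f$ is bounded near $a$. Hence there are $r,c>0$ such that $\omega(x,r)\le c$ and $B(x,\gamma r)\subseteq U$ for all $x\in D$ near $a$. By (10),
$$\omega(x,\gamma^{-s}r)\le2^{-s}c\qquad(s=1,2,\dots).$$
For each $s$ we can choose such an $x$ with $a\in B(x,\gamma^{-s}r)$. So $f$ is continuous at $a$, and thus on all of $U$.

By Lemma 4.2, $f$ is a homeomorphism on a ball $V\subseteq U$ about $x_0$. By continuity, (9) extends from $D$ to $P\cap V$ for small radii. Hence $H_f\le\gamma$ on $P\cap V$. On $V\setminus P$, the function $H_f$ is bounded by Lemma 1.2(iv).

The converse part of that lemma shows that $f\in W^{1,n}_{\rm loc}(V)$ and that $f$ is differentiable almost everywhere in $V$. At each point of differentiability, (5) gives $Df(x)v\in\mathcal C(x)v$ for all $v$. By Lemma 4.1(iv), $f$ is $K_1$-quasiregular on $V$. This contradicts $x_0\in P$.

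Therefore $P=\emptyset$, and Lemma 4.2 completes the proof. □

*Proof of Theorem 4.1.* Let $n\notin\{1,2,4,8,16\}$. Let $\mathfrak F$ be the family of all admissible cones contained in $\{M\mid\|M\|^n\le2K\det M\}$. Their nonzero matrices have positive determinant. By Lemmas 1.1(i) and 2.1(i), together with (1), each of these cones satisfies $3\ell\le n$.

To prove that $\mathfrak F$ is compact, it suffices by Blaschke's selection theorem to show that a limit of its members is not a linear space. For $\mathcal C\in\mathfrak F$, take the point of least Frobenius norm in the set $\Delta$ from the proof of Lemma 2.1, and normalize it. This gives a matrix of norm one in $\mathcal C$ whose inner product with every member of $\mathcal C$ is nonnegative. The existence of such a matrix passes to limits and is impossible for a linear space.

Let $f$ be a selection of $F$, and let $A$ be the given approximation at $(x,f(x))$. Since $A$ is closed and $0\notin A$, its norms are bounded away from zero. By homogeneity, for small $\varepsilon>0$ the set $A+\varepsilon\mathbb B$ satisfies (4) with $2K$ in place of $K$. The closed cone that it generates belongs to $\mathfrak F$ and satisfies (5) near $x$. Theorem 4.2 and Remark 2.1(iii) give the conclusion.

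The negative assertions are Example 3.1(a) and Example 4.1 below. □

**Example 4.1.** Identify $\mathbb R^{16}$ with pairs of octonions. Put
$$N_a(x,y)=(-\bar ay,ax),\qquad A=\{sI+N_a\mid s\ge1,\ a\text{ an octonion}\}.$$
The matrix $N_a$ is skew-symmetric and $N_a^2=-\|a\|^2I$. Hence $A$ satisfies (4) with $K=1$.

For $w=(x,y)\ne0$, take $s=\|y\|^2/\|w\|^2$ and $a=y\bar x/\|w\|^2$. The identities $(y\bar x)x=\|x\|^2y$ and $(x\bar y)y=\|y\|^2x$ give $(sI+N_a)w=(0,y)$. Therefore
$$(x,ty)\in Aw\quad\text{for all }t\ge1. \tag{11}$$

On the unit ball let $f(x,y)=(x,\|y\|^{-1/2}y)$, with $f(x,0)=(x,0)$. By (11), $A$ is an approximation of $f$ at the points with $y=0$. At the other points,
$$Df=T\,{\rm diag}(I,tI),\qquad t=\|y\|^{-1/2},\qquad T={\rm diag}\Big(I,\ I-\frac{yy^T}{2\|y\|^2}\Big).$$
By (11), $TA$ is an approximation there, and it satisfies (4) with $K=2$. However, $\|Df\|^{16}/\det Df=2t^8$ is unbounded near $y=0$. So $f$ is not quasiconformal in any neighborhood of the origin.

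None of the three requirements on the approximations can be omitted.

**Example 4.2.** Let $n\ge2$. Consider $x+x/\|x\|$ and $x/\|x\|^2$, both extended by the value $0$ at the origin. Both are discontinuous at $0$ and have the approximation $\{tI\mid t\ge1\}$ there. Elsewhere their derivatives are singleton approximations. The first mapping has positive determinants but unbounded distortion. The second has $\|Df\|^n=|\det Df|$, but its determinants are negative.

Convexity is needed too. The discontinuous mapping $x+{\rm sgn}(x_1)e$ does not decrease distances. It therefore has the approximation $\{tR\mid t\ge1,\ R\in SO(n)\}$ at every point, and this set satisfies (4) with $K=1$.

Theorem 4.2 also removes continuity from Liouville's theorem. For $n=2$ the statement belongs to the line of work in [16, 20], and we claim no novelty in that case.

**Corollary 4.1.** Let $n\ge2$, let $\Omega$ be connected, and let $f:\Omega\to\mathbb R^n$ be arbitrary. Suppose that for each $x$ one has $f(z)\ne f(x)$ for $z\ne x$ near $x$, and that there is $R(x)\in SO(n)$ with
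$$\frac{f(z)-f(x)}{\|f(z)-f(x)\|}-R(x)\frac{z-x}{\|z-x\|}\to0\quad\text{as }z\to x.$$
Then $f$ is holomorphic if $n=2$, and is the restriction of a Möbius transformation if $n\ge3$.

*Proof.* The cones $\{tR(I+M)\mid t\ge0,\ \|M\|\le1/2\}$, for $R\in SO(n)$, form a compact family of admissible cones with $\ell=0$ and positive determinants. Relation (5) holds, so $f$ is quasiregular by Theorem 4.2. At a point of differentiability, $Df(x)v$ is a nonnegative multiple of $R(x)v$ for every $v$. Hence $Df(x)$ is a nonnegative multiple of $R(x)$. Thus $f$ is $1$-quasiregular, and Lemma 1.2(v) applies. □

In conclusion, a regular convex approximation on an open set can conceal a discontinuity only if it contains an affine space of dimension $m-1$. For square systems, topology allows this only in dimensions $1,2,4,8$. With pointwise approximations satisfying (4), dimension $16$ is exceptional as well, but the mapping in Example 4.1 is still a homeomorphism. We have not decided whether the hypotheses of Theorem 4.1 imply continuity when $n=16$.
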